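\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{Optimal filtering for a vacuum-driven giant cavity in a Gaussian state:\\ a corrected theorem with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A giant cavity couples to a waveguide at two distant points, so its state, noise and output all carry a delay. Wu, Xue, Zhu, Zhang and Petersen recently stated an optimal filter for this system. We show that their theorem is false as printed, and we prove a corrected version for the same system. It holds for vacuum input, every Gaussian initial state, and all positive delays and decay rates. It covers both homodyne detection and the classical two-output model in which those authors calculate. The proof is elementary. One energy balance gives the joint covariance of the state and the record, and the conditional expectation is read off from it. The filter is explicit and keeps only two real integrals of the record. Neither a hierarchy of delayed covariances nor a Riccati partial differential equation is needed. Coherent and thermal states provide independent checks.
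\end{abstract}

\section{Introduction}

A quantum filter computes the conditional expectation of system observables from a continuous measurement record \cite{BHJ}. For linear Markovian systems in Gaussian states, it is a Kalman filter with correlated process and measurement noises \cite{WM}.

Delays make the problem harder. The classical optimal filter for delayed states carries smoothed estimates over a whole delay interval, with a covariance kernel governed by partial differential equations \cite{Kwakernaak}. It can also be obtained from a dual control problem \cite{Lindquist}. Delayed noises likewise lead to infinite-dimensional equations \cite{BME}. The giant cavity of waveguide quantum electrodynamics has both kinds of delay. For this system, the main theorem of Wu et al.\ \cite[Theorem~3]{Wu} asserts that the conditional expectation obeys a delayed Kalman-type equation. Its gain is computed from a growing hierarchy of covariance equations \cite[Theorems~4 and~5]{Wu}.

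That theorem cannot be proved as printed, because it is false. For vacuum input it fails for every Gaussian initial state, and in general no other deterministic gain repairs it (Theorem~2). We therefore prove a corrected statement (Theorem~1). It solves the same linear Gaussian filtering problem for all times and all positive delays and decay rates, and it gives the estimate and its error covariance in closed form. The proof uses one integration by parts, one completed square, and the independence of uncorrelated jointly Gaussian variables. It assumes no filter structure and uses no innovations theorem. From \cite{Wu} we take only the model.

The ideas behind the proof have earlier sources. Petersen \cite{Petersen} observed that the Kalman gain vanishes for delay-free passive quantum systems driven only by vacuum noise; see also \cite{RPH}. Lemma~1 extends this to the giant cavity. Its backward equation is the usual tool of estimation--control duality \cite{Lindquist}. Treating the initial covariance as a finite-rank correction to a convenient nominal one is the partitioning idea of Lainiotis \cite{Lainiotis}. For Markovian linear quantum systems, the conditional state is known to depend on finitely many integrals of the record \cite{Wiseman,WWD}. The point added here is that, with the vacuum covariance as the nominal one, the infinite-dimensional part of the delayed problem disappears.

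Section~\ref{sec:model} fixes the model. Section~\ref{sec:filter} proves the corrected theorem and refutes the printed one. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes.

\medskip\noindent\textbf{Notation.}
The transpose is $(\cdot)^\top$, the Euclidean norm is $|\cdot|$, and $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Covariances of operators are symmetrized: $\Cov(X,Y)=\frac12\E[XY+YX]-\E X\,\E Y$, entrywise for vectors.

\section{System description}\label{sec:model}

\subsection{Motion and output equations}

Let $\omega_c\in\mathbb R$ be the cavity frequency, $\gamma>0$ the decay rate and $T>0$ the delay. For $t\ge0$, the quadratures $x=(q,p)^\top$ and the output $y$, with $y(0)=0$, obey \cite[Eq.~(20)]{Wu}
\begin{equation}\label{eq:sys}
\begin{aligned}
\dd x(t)&=[Ax(t)+A_dx(t-T)]\,\dd t+B\,\dd w(t)+B_d\,\dd w(t-T),\\
\dd y(t)&=[Cx(t)+C_dx(t-T)]\,\dd t+D_d\,\dd w(t-T),
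\end{aligned}
\end{equation}
where
\begin{equation}\label{eq:coef}
A=\omega_cJ-\tfrac\gamma2I,\quad A_d=-\tfrac\gamma2I,\quad C=C_d=\sqrt\gamma\,J,\quad B=B_d=\tfrac12C,\quad D_d=I .
\end{equation}
The coupling starts at time $0$, so we set $x(t)=0$ for $t<0$. The system is solved uniquely in steps of length $T$.

Let $\Phi$ be the fundamental solution and $\Psi$ its output:
\begin{equation}\label{eq:Phi}
\dot\Phi(t)=A\Phi(t)+A_d\Phi(t-T),\qquad \Psi(t)=C\Phi(t)+C_d\Phi(t-T),
\end{equation}
with $\Phi(0)=I$ and $\Phi(t)=0$ for $t<0$.

\medskip\noindent\textbf{Remark 1.}
The normalization \eqref{eq:coef} is the one with $D_dD_d^\top=I$, as in \cite[Remark~4]{Wu}. The matrices printed in \cite{Wu} are all twice as large. If they are taken literally, then $x/\sqrt2$ and $y/2$ satisfy \eqref{eq:sys}--\eqref{eq:coef} with parameters $(2\omega_c,2\gamma)$, so that reading is covered too. A known nonzero history on $[-T,0)$ only adds deterministic terms to $x$ and $y$, which can be subtracted.

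\subsection{Noise and measurement}

The record is $z=Ly$, where $LL^\top=I$, and $\mathcal F_t$ is generated by $z(s)$, $0\le s\le t$. Reference \cite{Wu} describes homodyne detection but calculates with two classical outputs. We treat both settings at once.
\begin{itemize}
\item[(C)] The noise $w$ is a standard Wiener process in $\mathbb R^2$ started at time $-T$, and $x(0)$ is an independent Gaussian vector, possibly degenerate. Either $L=I$ or $L$ is a unit row vector.
\item[(Q)] The noise $w$ is the pair of integrated quadratures of a vacuum field, with unit intensity. The cavity starts in a Gaussian state, in product with the field. The unit row vector $L$ selects the homodyne quadrature.
\end{itemize}
Let $x(0)$ have mean $m$ and covariance $P_0$, and let
\[
\Sigma=P_0-\tfrac12I
\]
be its excess over the vacuum covariance. It may be indefinite or singular.

In both settings, for deterministic real $\ell$ and $k$, the variable $X=\ell^\top x(0)+\int k^\top\dd w$ is Gaussian, with
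\begin{equation}\label{eq:var}
\Var X=\ell^\top P_0\ell+\int|k|^2\,\dd s .
\end{equation}
In (Q), two such variables satisfy the canonical commutation relation
\begin{equation}\label{eq:ccr}
[X,X']=2\ii\Big(\tfrac12\ell^\top J\ell'+\int k^\top Jk'\,\dd s\Big).
\end{equation}
By the Weyl relations, a commuting family of them is an ordinary jointly Gaussian family. The quantum conditional expectation of an observable that commutes with the record is the ordinary one in their joint law \cite{BHJ}. All noise integrals below have deterministic integrands.

\section{Optimal filter design}\label{sec:filter}

We seek $\hat x(t)=\E[x(t)\mid\mathcal F_t]$ and the covariance $P(t)$ of the error $e(t)=x(t)-\hat x(t)$. We first compute the joint covariance of the state and the output. Fix $t>0$. For $c\in\mathbb R^2$ and piecewise continuous $f:[0,t]\to\mathbb R^2$, put
\[
Z=c^\top x(t)+\int_0^tf^\top\dd y,\qquad \ell=\Phi(t)^\top c+\int_0^t\Psi^\top f\,\dd s .
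\]
Primes refer to a second pair $(c',f')$.

\medskip\noindent\textbf{Lemma 1.}
\emph{In settings} (C) \emph{and} (Q), \emph{we have $Z=\ell^\top x(0)+\int_{-T}^tk^\top\dd w$ for a deterministic $k$, and:}
\begin{itemize}
\item[(i)] $\Cov(Z,Z')=\frac12c^\top c'+\int_0^tf^\top f'\,\dd s+\ell^\top\Sigma\ell'$;
\item[(ii)] \emph{in} (Q), $[Z,Z']=2\ii\big(\frac12c^\top Jc'+\int_0^tf^\top Jf'\,\dd s\big)$;
\item[(iii)] \emph{if $\Var Z=0$, then $f=0$ almost everywhere.}
\end{itemize}

\noindent\textbf{Proof.}
Let $\dd u=Cx\,\dd s+\dd w$ be the field just after the first coupling point. Since $A_d=BC$, system \eqref{eq:sys} reads
\[
\dd x=Ax\,\dd s+B\,\dd w+B\,\dd u(s-T),\qquad \dd y=Cx\,\dd s+\dd u(s-T).
\]
Solve on $[0,t]$, backward in steps of length $T$,
\begin{equation}\label{eq:adj}
-\dot\lambda=A^\top\lambda+C^\top(f+g_+),\qquad\lambda(t)=c,
\end{equation}
where $f$ and $\lambda$ are zero outside $[0,t]$ and
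\[
b=B^\top\lambda,\qquad g=f+b,\qquad g_+(s)=g(s+T),\qquad k=g_++b .
\]
By the product rule,
\[
\dd(\lambda^\top x)+f^\top\dd y=-g_+^\top Cx\,\dd s+b^\top\dd w+g^\top\dd u(s-T).
\]
Over $[0,t]$, the last term integrates to $\int_{-T}^tg_+^\top(Cx\,\dd s+\dd w)$. The terms in $Cx$ cancel, leaving
\[
Z=\lambda(0)^\top x(0)+\int_{-T}^tk^\top\dd w .
\]
The same calculation with $w=0$ and an arbitrary vector $x(0)$ shows that $\lambda(0)=\ell$.

By \eqref{eq:coef}, $\lambda^\top A\lambda=-2|b|^2$ and $C\lambda=-2b$. Hence
\[
\frac{\dd}{\dd s}\,\tfrac12|\lambda|^2=2|b|^2+2b^\top(f+g_+)=|g|^2-|f|^2+|k|^2-|g_+|^2 .
\]
Now $\int_0^t(|g|^2-|g_+|^2)\,\dd s=\int_{-T}^0|g_+|^2\,\dd s=\int_{-T}^0|k|^2\,\dd s$. Integration over $[0,t]$ therefore gives the energy balance
\begin{equation}\label{eq:energy}
\tfrac12|\ell|^2+\int_{-T}^t|k|^2\,\dd s=\tfrac12|c|^2+\int_0^t|f|^2\,\dd s .
\end{equation}

The map $(c,f)\mapsto(\ell,k)$ is linear, so \eqref{eq:var}, \eqref{eq:energy} and polarization give (i). The map commutes with $J$, because all coefficients do. Polarizing \eqref{eq:energy} between $(c,f)$ and $(Jc',Jf')$ and using \eqref{eq:ccr} gives (ii).

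For (iii), $\Var Z=0$ forces $k=0$ by \eqref{eq:var}. On a subinterval of $[0,t]$ where $g_+=0$, we then get $b=0$, so $\lambda=0$, so $f=0$ by \eqref{eq:adj}, and so $g=0$. Since $g_+=0$ for $s>t-T$, stepping backward by $T$ exhausts $[0,t]$. \hfill$\blacksquare$

\medskip
The filter can now be read off. Define the deterministic matrices
\[
H(t)=L\Psi(t),\qquad M(t)=\int_0^tH^\top H\,\dd s .
\]

\noindent\textbf{Theorem 1.}
\emph{Consider \eqref{eq:sys}--\eqref{eq:coef} in setting} (C) \emph{or} (Q). \emph{For every $t\ge0$, the matrix $S(t)=\Sigma(I+M(t)\Sigma)^{-1}$ exists, and}
\begin{gather}
\hat x(t)=\Phi(t)\xi(t),\qquad \xi(t)=m+S(t)\int_0^tH^\top(\dd z-Hm\,\dd s),\label{eq:filter}\\
P(t)=\tfrac12I+\Phi(t)S(t)\Phi(t)^\top.\label{eq:P}
\end{gather}
\emph{In differential form, with $\hat x_d(t)=\Phi(t-T)\xi(t)$ and $N_1(t)=\Phi(t)S(t)\Phi(t-T)^\top$,}
\begin{equation}\label{eq:diff}
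\begin{aligned}
\dd\hat x&=(A\hat x+A_d\hat x_d)\,\dd t+G\,\big[\dd z-L(C\hat x+C_d\hat x_d)\,\dd t\big],\\
G&=\Phi SH^\top=\big[(P-\tfrac12I)C^\top+N_1C_d^\top\big]L^\top .
\end{aligned}
\end{equation}

\noindent\textbf{Proof.}
The case $t=0$ is immediate, so fix $t>0$. The means of $x(t)$ and $z(s)$ are $\Phi(t)m$ and $\int_0^sHm\,\dd r$. Subtracting them, we may take $m=0$ in proving \eqref{eq:filter} and \eqref{eq:P}.

In (Q) we have $LJL^\top=0$. By Lemma~1(ii), the $z(s)$ with $s\le t$ then commute with each other and with each component of $x(t)$. In both settings, therefore, each component of $x(t)$ is jointly Gaussian with the record.

Put $\zeta=\int_0^tH^\top\dd z$ and $R(s)=\int_0^sH^\top\dd r$. Apply Lemma~1(i) to $c^\top x(t)$, $v^\top\zeta$ and $a^\top z(s)$. Their functions $f$ are $0$, $L^\top Hv$ and $L^\top a\mathbf 1_{[0,s]}$, and their vectors $\ell$ are $\Phi^\top c$, $Mv$ and $R(s)a$. Thus, for $s\le t$,
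\begin{equation}\label{eq:covs}
\Cov(x(t),z(s))=\Phi\Sigma R(s),\qquad \Cov(\zeta,z(s))=(I+M\Sigma)R(s),
\end{equation}
and $\Cov(\zeta,\zeta)=(I+M\Sigma)M$. If $v^\top(I+M\Sigma)=0$, then $\Var(v^\top\zeta)=0$. Lemma~1(iii) gives $Hv=0$, so $v^\top M=0$ and hence $v=0$. So $S$ exists.

By \eqref{eq:covs}, each component of the centered variable $x(t)-\Phi S\zeta$ is uncorrelated with the record, and hence independent of it. This proves \eqref{eq:filter}. By Lemma~1(i) again, and since $\Sigma-SM\Sigma=S$,
\[
P=\Cov\big(x(t)-\Phi S\zeta,\,x(t)\big)=\tfrac12I+\Phi\Sigma\Phi^\top-\Phi SM\Sigma\Phi^\top=\tfrac12I+\Phi S\Phi^\top .
\]

Finally, $\dot S=-SH^\top HS$, so $\dd\xi=SH^\top(\dd z-H\xi\,\dd t)$ for any $m$. Differentiating $\hat x=\Phi\xi$ and using \eqref{eq:Phi} gives \eqref{eq:diff}. \hfill$\blacksquare$

\medskip\noindent\textbf{Remark 2.}
Gaussianity served only to pass from uncorrelated to independent. For any initial state with finite second moments, such as a cat state, \eqref{eq:filter} is thus still the best estimator that is affine in the record, and \eqref{eq:P} is its error covariance. We do not claim that it is then the conditional expectation.

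\medskip
We now compare with \cite[Theorem~3]{Wu}. That theorem asserts that the conditional expectation satisfies
\begin{equation}\label{eq:ansatz}
\dd\hat x(t)=[A\hat x(t)+A_d\hat x(t-T)]\,\dd t+K(t)\big[\dd z(t)-L\big(C\hat x(t)+C_d\hat x(t-T)\big)\dd t\big]
\end{equation}
with
\begin{equation}\label{eq:printed}
K=(PC^\top+P_1C_d^\top)L^\top .
\end{equation}
Here $P_1(t)$ is the conditional cross moment of $e(t)$ and $e(t-T)$ for $t\ge T$, and $P_1(t)=0$ for $t<T$. The printed statement is the case $L=I$, and a row $L$ gives its homodyne reading.

\medskip\noindent\textbf{Theorem 2.}
\emph{Let $\gamma,T>0$ and $\omega_c$ be arbitrary, and let $\hat x$ be the conditional expectation.}
\begin{itemize}
\item[(a)] \emph{In} (C) \emph{and} (Q), \emph{for every Gaussian initial state, \eqref{eq:ansatz}--\eqref{eq:printed} fails on every open subinterval of $(0,T)$.}
\item[(b)] \emph{In} (C), \emph{with $L=I$ and $\Sigma=\sigma I$, $\sigma>0$, equation \eqref{eq:ansatz} fails on $(T,2T)$ for every deterministic square-integrable gain $K$.}
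\end{itemize}

\noindent\textbf{Proof.}
(a) For $t<T$ we have $P_1=N_1=0$, so $K-G=\frac12C^\top L^\top$, which is injective. If both \eqref{eq:diff} and \eqref{eq:ansatz} held on an interval, subtraction would give $\dd z=\eta\,\dd t$ there, with $\eta$ bounded in mean square. Increments of $z$ over a time $h$ would then have covariance $O(h^2)$. By Lemma~1(i), their covariance is $hI+O(h^2)$.

(b) Suppose \eqref{eq:ansatz} holds on $(T,2T)$, and subtract \eqref{eq:diff}. The Wiener integral $\int(K-G)\,\dd w(s-T)$ then has absolutely continuous paths, so $K=G$ almost everywhere. The remaining terms give, for almost every $t$,
\[
(A_d-GC_d)\,\Phi(t-T)\,[\xi(t)-\xi(t-T)]=0\quad\text{almost surely}.
\]
Up to a constant, $\xi(t)-\xi(t-T)$ is an integral against $\dd y(s)$. On $t-T<s<T$ its kernel is the invertible matrix $S(t)(Ce^{As})^\top$. By Lemma~1(iii), its covariance is nonsingular. Since $\Phi(t-T)=e^{A(t-T)}$ is invertible, we obtain $GC_d=A_d$. By continuity this holds on all of $(T,2T)$.

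Identify $J$ with $-\ii$, so that all these matrices become complex numbers and transposition becomes conjugation. Put $\tau=t-T$ and $\rho=e^{AT}-\gamma\tau/2$. Then
\[
\Phi(t-T)=e^{A\tau},\quad \Phi(t)=e^{A\tau}\rho,\quad \dot M=\gamma e^{-\gamma\tau}|\rho+1|^2,\quad S^{-1}=\sigma^{-1}+M,
\]
and $GC_d=A_d$ becomes
\[
-2e^{-\gamma\tau}\rho\,(\bar\rho+1)=\sigma^{-1}+M .
\]
Differentiate and multiply by $e^{\gamma\tau}$. Both sides become polynomials in $\tau$. The coefficient of $\tau^2$ is $\gamma^3/2$ on the left and $\gamma^3/4$ on the right, a contradiction. \hfill$\blacksquare$

\medskip\noindent\textbf{Remark 3.}
The two parts locate two gaps in the proof in \cite{Wu}. First, $\dd w(t-T)$ drives both the state and the output, and the resulting term $B_dD_d^\top=-\frac12C^\top$ is missing from the gain. Second, the form \eqref{eq:ansatz} is assumed rather than derived \cite[Eq.~(24)]{Wu}. Its delayed estimate $\hat x(t-T)=\Phi(t-T)\xi(t-T)$ ignores the data received after time $t-T$, whereas $\hat x_d(t)=\Phi(t-T)\xi(t)$ uses them.

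\medskip
Theorem~1 is implemented as follows.

\medskip\noindent\textbf{Algorithm 1: Closed-form filter for the giant cavity}

\noindent\textbf{Input:} $\omega_c$, $\gamma$, $T$, $L$, $m$, $P_0$ and the record $z$.

\noindent\textbf{Output:} $\hat x(t)$ and $P(t)$.

\textbf{Step 1.} Evaluate the solution of \eqref{eq:Phi},
\[
\Phi(t)=\sum_{0\le j\le t/T}\frac{[-\gamma(t-jT)/2]^j}{j!}\,e^{A(t-jT)},
\]
and from it $H$, $M$ and $S$. This can be done before the measurement.

\textbf{Step 2.} Accumulate the two real numbers $\int_0^tH^\top(\dd z-Hm\,\dd s)$.

\textbf{Step 3.} Return \eqref{eq:filter} and \eqref{eq:P}.

\section{Examples}\label{sec:examples}

Before the first delay has elapsed, the results can be checked without Lemma~1. Take setting (C) with $L=I$ and $t<T$. The two noises in \eqref{eq:sys} then come from disjoint time intervals and are independent. Run the estimator \eqref{eq:ansatz} from $m$, with zero history and gain $K=\kappa(t)C^\top$. Its error obeys
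\[
\dd e=(A-\gamma\kappa I)e\,\dd t+B\,\dd w(t)-(\kappa+\tfrac12)C^\top\dd w(t-T).
\]
If $P_0$ is a multiple of $I$, the error covariance is $V(t)I$, where
\begin{equation}\label{eq:V}
\dot V=\gamma\big[-(1+2\kappa)V+\tfrac14+(\kappa+\tfrac12)^2\big].
\end{equation}

\subsection{Coherent states}

Here $P_0=\frac12I$, so $\Sigma=0$. Theorem~1 gives $\hat x(t)=\Phi(t)m$ and $P(t)=\frac12I$ for all $t$: the optimal filter ignores the record. Accordingly, $\kappa=0$ in \eqref{eq:V} gives $V\equiv\frac12$.

The filter of \cite{Wu} uses $\kappa=V$. Then $\dot V=\gamma(\frac12-V^2)$, so
\[
V(t)=\tfrac1{\sqrt2}\tanh\!\Big(\tfrac{\gamma t}{\sqrt2}+\operatorname{artanh}\tfrac1{\sqrt2}\Big)>\tfrac12,\qquad 0<t<T .
\]
That filter therefore does strictly worse than discarding the measurements. For $\gamma T=12$, the value in the simulations of \cite{Wu}, its mean square error just before time $T$ exceeds the optimum by about $41\%$.

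\subsection{Thermal states}

Here $\Sigma=\sigma I$, where $\sigma>0$ is the thermal photon number. The right side of \eqref{eq:V} is minimized by $\kappa=n:=V-\frac12$, and then $\dot n=-\gamma n(n+1)$ with $n(0)=\sigma$. The solution is
\[
n(t)=\frac{\sigma e^{-\gamma t}}{1+\sigma(1-e^{-\gamma t})} .
\]
This agrees with \eqref{eq:P} and \eqref{eq:diff}, because $\Phi\Phi^\top=e^{-\gamma t}I$ and $M=(1-e^{-\gamma t})I$ for $t<T$.

\section{Conclusion}\label{sec:conclusion}

The filter printed in \cite[Theorem~3]{Wu} is not the conditional expectation. For a vacuum-driven giant cavity with a Gaussian initial state, the correct filter is \eqref{eq:filter}, or \eqref{eq:diff} in differential form. Its proof is short because the cavity and the waveguide together lose no energy. The joint covariance of the state and the record therefore differs from the vacuum covariance by a term of rank at most two, and conditioning reduces to inverting a $2\times2$ matrix.

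\end{document}
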